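\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Stationary mean-field concentration at most loads\\ for monotone load balancing principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study clusters of $N$ servers with Poisson arrivals, exponential service and finite buffers. Each job picks the server minimizing a random cost that is nondecreasing in that server's queue length. This covers Join-Shortest-Queue (JSQ), JSQ($d$), Join-Idle-Queue (JIQ) and Join-Below-Threshold (JBT). Within fixed positive bounds, service rates may depend arbitrarily on the server and the queue length. The mean-field equations may therefore be discontinuous and have several attractors.

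We prove that the stationary variance of the fraction of queues above a given length is at most $C/\log\log N$ times the derivative of its mean in the logarithm of the load. This order is optimal for the class, and improves to $1/N$ for nondecreasing service rate curves. For bounded buffers it follows that, along subsequences, the stationary state has a deterministic limit at all but countably many loads. For JIQ, JBT and JSQ (with a common buffer size) on finitely many server types, we prove that these limits obey the balance equations and FIFO system time formulas obtained heuristically by Horv\'ath and M\'esz\'aros. No subsequence is needed when the balance equations have a unique solution.
\end{abstract}

\section{Introduction}

Large load balancing systems are usually evaluated by replacing their stationary state with a single deterministic queue length profile. The usual justification has two steps. One first shows that the system follows its mean-field equations over finite time intervals, and then that all solutions of these equations converge to one point \cite{Kurtz,BLB}.

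Horv\'ath and M\'esz\'aros \cite{HM} apply this approach to heterogeneous clusters in which the speed of a server depends on its queue length, through a \emph{service rate curve}. They point out two obstacles. First, for several standard principles the fixed point lies on a discontinuity of the transition rates, and there they derive balance equations and system time formulas by heuristic arguments. Second, if a server can slow down as its queue grows, there may be several stable fixed points \cite{HSV}. The finite system then moves back and forth between them, and its stationary distribution has no evident reason to concentrate. They also propose to study principles that take the location of servers into account, for which there need not be any finite system of mean-field equations.

We show that stationary concentration holds at most loads in all three situations. The proof does not use the mean-field equations. It rests on an inequality saying that a cluster can have large stationary fluctuations only at loads where its mean state rises steeply. The mean state is bounded, so such loads are rare.

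Throughout, arrivals are Poisson, service is exponential and buffers are finite. The ratio of the largest to the smallest service rate is bounded. The principle is \emph{monotone}: each job minimizes a random cost that is nondecreasing in the queue length. Our contributions are as follows.
\begin{enumerate}
\item We bound the stationary variance of every increasing macroscopic quantity by $C/\log\log N$ times its response to the load. For nondecreasing curves the factor is $2/N$ (Theorem \ref{t:main}). Both orders are optimal (Section \ref{ss:optimal}).
\item For bounded buffers, we deduce that along subsequences there is a deterministic stationary limit at all but countably many loads (Theorem \ref{t:limit}). So even if there are several attractors on an interval of loads, they cannot keep sharing the stationary probability throughout that interval.
\item For JIQ, JBT and JSQ (with a common buffer size) on finitely many server types, we prove that these limits obey the balance equations and FIFO system time formulas of \cite{HM} (Theorems \ref{t:balance} and \ref{t:time}). For nondecreasing curves the whole sequence converges at every load, apart from finitely many explicit exceptions for JSQ.
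\end{enumerate}
When there are several fixed points, we do not determine which one is selected, and we do not prove that the choice is the same along all subsequences.

Sections \ref{ss:lit} and \ref{ss:sharp} review earlier work and the necessary background. Section \ref{s:cluster} defines the model and proves the general results. Section \ref{s:lb} treats specific principles, Section \ref{s:ex} gives examples, and Section \ref{s:concl} concludes. The Appendix proves an inequality for product spaces.

\subsection{Load balancing in the stationary regime}
\label{ss:lit}

For discontinuous rates, the transient limit is described by a differential inclusion \cite{GG}. Limits of stationary distributions are carried by its recurrent states \cite{RS}. This does not say how probability is divided between several attractors.

Stationary convergence to a unique fixed point is known for several discontinuous principles. Examples are JIQ with heterogeneous servers \cite{Stolyar}, JSQ for identical server pools \cite{MBLW}, and JBT with service rate curves \cite{HSV}. Our results for nondecreasing curves overlap with these. Power-of-$d$ on spatial graphs is treated in \cite{RM}. Heavy-traffic limits for a whole class of principles with identical constant-rate servers are obtained in \cite{You}. Luczak and McDiarmid \cite{LM} prove concentration for JSQ($d$) using a coupling that does not increase the $\ell^1$ distance. Our bound for nondecreasing curves is a short argument built on the same coupling.

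The main difficulty is the case of several attractors; see \cite{AFRT,HSV} for examples. For symmetric models with Lipschitz rates bounded away from zero, large deviation theory describes the stationary distribution through a variational problem \cite{BS}. The principles above need not meet those conditions. For a product-form distribution $\pi_\lambda(q)\propto\lambda^{|q|}w(q)$, where $|q|$ is the number of jobs, one has the classical identity $\Var|q|=\lambda\frac{\d}{\d\lambda}\E|q|$. Theorem \ref{t:main} is a substitute for this identity that needs neither product form nor reversibility. We know of no earlier result of this kind.

\subsection{Sharp thresholds}
\label{ss:sharp}

Sharp threshold theorems say that a monotone function of many independent inputs responds steeply to their bias, unless a few inputs matter a lot \cite{Talagrand}. For rare inputs, which is our case, the basic results are due to Friedgut and Bourgain \cite{Friedgut}. Keevash, Lifshitz, Long and Minzer \cite{KLLM} made them quantitatively sharp. For monotone particle systems, sharpness has been studied for the different question of extinction \cite{BDM}.

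Let $\omega_1,\dots,\omega_n$ be independent random variables with finitely many values. Write $\E_i$ for averaging over $\omega_i$, and put $\Delta_i=\mathrm{Id}-\E_i$ and $\Delta_S=\prod_{i\in S}\Delta_i$.

\begin{lemma}[Variance and influences]
\label{l:product}
Let $f(\omega)$ take values in $[0,1]$ and let $\kappa\ge1$ be an integer. Suppose that $\E[(\Delta_Sf)^2\mid\omega_S]\le\beta$ whenever $1\le|S|\le\kappa$. Then
$$\Var f\le\Big(\frac1\kappa+2\cdot4^\kappa\beta^{1/3}\Big)\sum_{i=1}^n\E|\Delta_if|.$$
\end{lemma}

This is a real-valued variant of the results of \cite{KLLM}, and the Appendix proves it by their method. Our task is to verify its hypothesis for a stationary cluster, which may remember events for an exponentially long time.

\section{Server clusters}
\label{s:cluster}

There are $N$ servers. Server $j$ has a finite buffer $B_j\ge 1$ and completes jobs at rate $\mu_j(i)$ when it holds $i$ jobs. We assume
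$$\mu_j(0)=0,\qquad 0<\mu_-\le\mu_j(i)\le\mu_+\quad(1\le i\le B_j),$$
and put $r=\mu_+/\mu_-$. The state space $\cQ=\prod_j\{0,\dots,B_j\}$ is ordered coordinatewise. Jobs arrive as a Poisson process of rate $N\lambda$, and we call $\lambda$ the load.

A load balancing principle is \emph{monotone} if it has the following form. Each job carries an independent copy of a random array of costs
$$c_0,\qquad c_j(0)\le c_j(1)\le\dots\le c_j(B_j)\quad(1\le j\le N),$$
with values in $\mathbb R\cup\{\infty\}$. The law of the array is arbitrary but does not depend on $\lambda$. In state $q$, the job picks the smallest of $c_0,c_1(q_1),\dots,c_N(q_N)$, with ties going to the lowest index. It is lost if it picks index $0$ or a full server. Otherwise it joins the server it picked.

For examples, let $c_0=\infty$ and let the $\xi_j$ be independent and uniform on $(0,1)$.
\begin{itemize}
\item Random assignment is $c_j(i)=\xi_j$.
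\item JSQ is $c_j(i)=i+\xi_j$. JSQ($d$) uses this cost on $d$ random servers and $\infty$ on the others.
\item JBT with thresholds $M_j$ is $c_j(i)=\one\{i\ge M_j\}+\xi_j$. JIQ is the case $M_j=1$.
\item Mixtures of monotone principles are monotone, which covers the partial control of \cite{HM}. A cost may also include the distance from the job to the server, or be infinite at incompatible servers.
\end{itemize}

The empty state can be reached from every state, so there is a unique stationary distribution $\pi=\pi_\lambda$. Call $F:\cQ\to[0,1]$ an \emph{observable} if it is increasing (in the weak sense) and changes by at most $1/N$ when one job is added. The main examples are the \emph{tail fractions}
$$F_{J,i}(q)=\frac1N\#\{j\in J:q_j\ge i\},\qquad J\subseteq\{1,\dots,N\}.$$

\begin{theorem}[Fluctuation--response inequality]
\label{t:main}
There is a constant $C_r$, depending only on $r$, such that for every cluster with $N\ge3$ servers, every monotone principle, every observable $F$ and every $\lambda>0$,
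\begin{equation}
\label{eq:main}
\Var_{\pi_\lambda}F\le\frac{C_r}{\log\log N}\;\lambda\frac{\d}{\d\lambda}\pi_\lambda F.
\end{equation}
Consequently,
\begin{equation}
\label{eq:integrated}
\int_0^\infty\Var_{\pi_\lambda}F\;\frac{\d\lambda}{\lambda}\le\frac{C_r}{\log\log N}.
\end{equation}
If all service rate curves are nondecreasing, both bounds hold with $2/N$ in place of $C_r/\log\log N$.
\end{theorem}

In particular, the loads at which the variance exceeds a given $\varepsilon>0$ form a set whose $\d\lambda/\lambda$-measure tends to $0$. This is what we mean by concentration at most loads.

Now take a cluster for each $N$, and divide its servers into $K$ groups in any way. Let $x_i^{(k),N}$ be the stationary number of servers in group $k$ holding $i$ jobs, divided by $N$. Let $x^N$ be the vector of these numbers.

\begin{theorem}[Stationary mean-field convergence]
\label{t:limit}
Suppose that the principles are monotone, $K$ is fixed, and the buffers and $r$ are bounded uniformly in $N$. Every subsequence has a further subsequence along which the following hold for all $\lambda$ outside a countable set.
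\begin{enumerate}
\item[(a)] $x^N$ converges in probability to a deterministic vector $\nu(\lambda)$, whose tail sums are nondecreasing in $\lambda$.
\item[(b)] Most pairs of queues are asymptotically independent: for all $i,i'$,
$$\frac1{N^2}\sum_{j,j'}\big|\Cov_{\pi_\lambda}(\one\{q_j\ge i\},\one\{q_{j'}\ge i'\})\big|\to0.$$
\end{enumerate}
\end{theorem}

In the proof of Theorem \ref{t:main} we choose the time unit so that $\mu_+=1$ and $\mu_-=1/r$. This changes neither side of \eqref{eq:main}.

\subsection{Variance and response}

A cost array defines an \emph{arrival map} $\cQ\to\cQ$. This map preserves the order and does not increase $\ell^1$ distances. To see this, let $q\le q'$ and let $j$ be the index picked at $q$. If $j=0$ or $q_j=q_j'$, then $j$ is also picked at $q'$, and both states change in the same way. Otherwise $q_j<q_j'$, so $q$ moves to $q+e_j\le q'$, while $q'$ gains at most one job. For unordered pairs, the distance bound follows by joining them with a shortest lattice path.

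For $u\in[0,1]$, the \emph{service map} $(j,u)$ removes a job from server $j$ if $u<\mu_j(q_j)$. It is applied at rate $\d u$. It preserves the order for any service rate curve, but it can increase distances.

The generator therefore has the form
$$\cL g=\lambda\cL_ag+\cL_sg=\sum_{\varphi\in\Phi}w_\varphi\,(g\circ\varphi-g),$$
where $\lambda\cL_a$ and $\cL_s$ are the arrival and service parts. Here $\Phi$ is a finite set of order-preserving maps, which we take to include the identity. Each of them changes the state by at most one job, and either never removes a job or never adds one. Put
$$P_t=e^{t\cL},\qquad \Gamma_p(g)=\sum_\varphi w_\varphi|g\circ\varphi-g|^p\quad(p=1,2).$$
Let $\|\nabla g\|$ be the largest change of $g$ caused by adding one job.

\begin{lemma}
\label{l:basic}
Let $F$ be an observable, $g_t=P_tF$ and $R=\lambda\frac{\d}{\d\lambda}\pi_\lambda F$.
\begin{enumerate}
\item[(a)] $g_t$ is increasing and $\|\nabla g_t\|\le e^t/N$. For nondecreasing curves, $\|\nabla g_t\|\le1/N$.
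\item[(b)] $R=\lambda\,\pi\cL_au$ for any solution $u$ of $\cL u=\pi F-F$. Moreover,
$$\Var_\pi F=\int_0^\infty\pi\Gamma_2(g_t)\,\d t,\qquad 2R=\int_0^\infty\pi\Gamma_1(g_t)\,\d t.$$
\item[(c)] $\pi\Gamma_2(g_t)\le2R/t$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Drive two copies $Q\le Q'$ by the same maps. They stay ordered, and arrivals do not increase $\|Q'-Q\|_1$. Services give this distance the drift $\sum_j(\mu_j(Q_j)-\mu_j(Q_j'))$. The drift is at most $\|Q'-Q\|_1$ in general, and at most $0$ for nondecreasing curves. Gronwall's inequality gives the claim.

(b) We use the standard perturbation formula for Markov chains \cite{Schweitzer}. Stationarity at load $\lambda'$, applied to $u$, gives
$$\pi_{\lambda'}F-\pi_\lambda F=(\lambda'-\lambda)\,\pi_{\lambda'}\cL_au.$$
This holds for any function $F$. Hence $\pi_\lambda$ is continuous in $\lambda$, and letting $\lambda'\to\lambda$ gives $R=\lambda\pi\cL_au$. For increasing $g$ we have $\Gamma_1(g)=\lambda\cL_ag-\cL_sg$. Since $\pi\cL g=0$,
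\begin{equation}
\label{eq:gamma1}
\pi\Gamma_1(g)=2\lambda\,\pi\cL_ag.
\end{equation}
Taking $u=\int_0^\infty(g_t-\pi F)\,\d t$ gives the formula for $2R$. The variance formula follows by integrating
\begin{equation}
\label{eq:energy}
-\frac{\d}{\d t}\pi(g_t^2)=-2\pi(g_t\cL g_t)=\pi\Gamma_2(g_t).
\end{equation}

(c) By \eqref{eq:energy}, $\pi\Gamma_2(g_t)=\pi((1-2g_t)\cL g_t)\le\pi|\cL g_t|$. For $s\le t$ we have $\cL g_t=P_{t-s}\cL g_s$, so $\pi|\cL g_t|\le\pi|\cL g_s|\le\pi\Gamma_1(g_s)$. Integrate over $s\in[0,t]$ and use (b).
\end{proof}

For nondecreasing curves, (a) gives $\Gamma_2(g_t)\le\Gamma_1(g_t)/N$, and (b) then gives $\Var_\pi F\le2R/N$. This proves the last claim of Theorem \ref{t:main}.

For general curves, (a) controls the effect of events up to time $\frac12\log N$ in the past. Older events will be controlled by (c), which is an analogue of the regularizing effect of B\'enilan and Crandall \cite{BC}.

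\subsection{Forced arrivals and departures}

Lemma \ref{l:basic}(c) concerns only typical transitions of the stationary process. Lemma \ref{l:product} also requires control of prescribed events, however unlikely they are. The next lemma passes from the first to the second. The idea is that a few forced events can be imitated by briefly changing the speeds of a few servers. This is a coupling by change of measure, in the spirit of \cite{ATW}.

Let $\Sigma_\kappa$ be the set of laws $\pi\varphi_1P_{t_1}\cdots\varphi_mP_{t_m}$ with $0\le m<\kappa$, $\varphi_i\in\Phi$ and $t_i\ge0$. Here $\sigma\varphi$ denotes the image of the law $\sigma$ under $\varphi$.

\begin{lemma}
\label{l:forced}
Let $p=4r+1$. For $\sigma\in\Sigma_\kappa$, $\varphi\in\Phi$, $g:\cQ\to[0,1]$ and $T>0$,
$$|\sigma\varphi P_Tg-\sigma P_Tg|\le2^{\kappa+1}\Big(e^{-T/(2r)}+\big(\pi(g^2)-\pi((P_Tg)^2)\big)^{1/p}\Big).$$
\end{lemma}

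\begin{proof}
Let $X$ start from $\pi$ and evolve as the cluster does, except that the maps defining $\sigma$ are applied to it at their prescribed times. At time $\tau=t_1+\dots+t_m$ we either apply $\varphi$ as well, or do not. Accordingly, $\E g(X_{\tau+T})$ equals $\sigma\varphi P_Tg$ or $\sigma P_Tg$.

We couple $X$ with a process $Y$, starting from $Y_0=X_0$. Both receive the same Poisson stream of arrival maps. The forced maps act on $X$ only. Services at server $j$ are as follows.
\begin{enumerate}
\item If $X_j=Y_j$, both lose a job at rate $\mu_j(X_j)$.
\item If $X_j>Y_j$, then $X$ alone loses a job at rate $\mu_j(X_j)$.
\item If $X_j<Y_j$, then $Y$ loses a job at rate $2$. At each such event $X$ also loses one, with probability $\mu_j(X_j)/2$.
\end{enumerate}
Call this law $\Prob$. Under it, $X$ has the required dynamics.

Define a second law $\tilde\Prob$ by two changes. In case 2, $Y$ alone also loses a job, at rate $\mu_j(Y_j)$. In case 3, the rate $2$ is replaced by $\mu_j(Y_j)$, which is at least $1/r$. Under $\tilde\Prob$, the process $Y$ is the ordinary stationary cluster.

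Every transition possible under $\Prob$ is possible under $\tilde\Prob$. By the likelihood ratio formula for jump processes, the density of $\Prob$ with respect to $\tilde\Prob$ up to time $t$ is at most
$$V_t=(2r)^{H_t}\exp\Big(\int_0^t\#\{j:X_j(s)>Y_j(s)\}\,\d s\Big),$$
where $H_t$ counts the events of case 3.

Let $Z_t=\|X_t-Y_t\|_1$, $\delta=1/(4r)$ and $W_t=V_t^\delta\,2^{Z_t}$. We claim that $W$ is a $\Prob$-supermartingale between forced maps. Arrivals and events of case 1 do not increase it. A server in case 2 contributes the drift $(\delta-\mu_j(X_j)/2)W\le0$. An event of case 3 reduces $Z$ by one with probability at least $1/2$, so on average it multiplies $W$ by at most
$$\tfrac34(2r)^{1/(4r)}\le\tfrac34e^{1/(2e)}<1.$$
This proves the claim. Each forced map at most doubles $W$, so $\E V_t^\delta\le\E W_t\le2^\kappa$.

Put $\Psi=|g(Y_{\tau+T})-P_Tg(Y_\tau)|\le1$. H\"older's inequality with the conjugate exponents $1+\delta$ and $p$ gives
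$$\E\Psi\le(\E V_{\tau+T}^\delta)^{1/(1+\delta)}(\tilde\E\Psi^p)^{1/p}\le2^\kappa(\tilde\E\Psi^2)^{1/p}.$$
By stationarity, $\tilde\E\Psi^2=\pi(g^2)-\pi((P_Tg)^2)$.

Under $\Prob$, only forced maps increase $Z$, so $Z_\tau\le\kappa$. While $Z$ is positive, it decreases at rate at least $1/r$. Hence $e^{t/(2r)}2^{Z_t}\one\{Z_t>0\}$ is a supermartingale after time $\tau$, and
$$\Prob(X_{\tau+T}\ne Y_{\tau+T})\le2^\kappa e^{-T/(2r)}.$$
Thus $|\E g(X_{\tau+T})-\E P_Tg(Y_\tau)|$ is at most half of the claimed bound. The law of $Y_\tau$ does not depend on whether $\varphi$ is applied at time $\tau$, so the triangle inequality completes the proof.
\end{proof}

\subsection{Proof of the fluctuation--response inequality}

Let $\ell=\log N$. Below, $C$ denotes constants depending only on $r$. If $R>\ell^{1/4}$, then $\Var_\pi F\le1\le4R/\log\ell$ and we are done. So assume $R\le\ell^{1/4}$.

\subsubsection*{A forced event has little effect}

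We claim that for all $\kappa\ge1$, $\sigma\in\Sigma_\kappa$, $\varphi\in\Phi$ and $s\ge0$,
\begin{equation}
\label{eq:eta}
|\sigma\varphi g_s-\sigma g_s|\le\eta:=C\,2^\kappa\ell^{-1/(4p)}.
\end{equation}
By enlarging $C$ we may assume $\ell\ge16$. For $s\le\ell/2$, Lemma \ref{l:basic}(a) bounds the left side by $N^{-1/2}$. For $s>\ell/2$, take $T=\sqrt\ell\le\ell/4$. By \eqref{eq:energy} and Lemma \ref{l:basic}(c),
$$\pi(g_{s-T}^2)-\pi(g_s^2)\le\frac{2RT}{s-T}\le8\ell^{-1/4}.$$
Lemma \ref{l:forced} with $g=g_{s-T}$ now gives \eqref{eq:eta}.

\subsubsection*{Passing to a product space}

Keep the cluster fixed, let $n$ be large, and put $h=n^{-1/2}$. Let $\omega_1,\dots,\omega_n$ be independent random maps. Each equals a given non-identity map $\varphi\in\Phi$ with probability $hw_\varphi$, and is the identity otherwise. The resulting kernel $\hat P=\mathrm{Id}+h\cL$ has stationary law $\pi$, and
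\begin{equation}
\label{eq:euler}
\sup_{m\ge0}\|\hat P^m-P_{mh}\|\to0\qquad(n\to\infty).
\end{equation}
Indeed, the convergence is uniform for bounded $mh$. For larger $mh$, use that $P_t\to\pi$ and that the total variation distance of either chain from $\pi$ is nonincreasing in time.

Define
$$f(\omega)=\pi(F\circ\omega_n\circ\dots\circ\omega_1).$$
A block of $\lfloor1/h\rfloor$ steps takes the full state to the empty state with probability bounded below uniformly in $n$. Such a block is a constant map, because it preserves the order. So the whole composition is constant with probability tending to $1$, and $\Var f\to\Var_\pi F$.

For a set $S$ of coordinates, let $f^S$ be $f$ with those coordinates replaced by the identity. Then $\Delta_Sf=\Delta_S(f-f^S)$ for nonempty $S$. The key fact is that changing one coordinate from the identity to a given $\varphi$ changes $f$ in a direction depending only on $\varphi$. This holds because $F$ is increasing and all later maps preserve the order. The expected absolute change is therefore the absolute value of the expected change.

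For a single coordinate this gives
$$\E|\Delta_if|\le2\,\E|f-f^{\{i\}}|=2h\,\pi\Gamma_1(\hat P^{n-i}F).$$
The function $h\sum_{m\ge0}(\hat P^mF-\pi F)$ solves $\cL u=\pi F-F$. So \eqref{eq:gamma1} and Lemma \ref{l:basic}(b) give
$$\sum_i\E|\Delta_if|\le4R.$$

Next let $1\le|S|\le\kappa$. The operator $\Delta_S$ is a signed sum of $2^{|S|}$ averages over coordinates in $S$, and $|f-f^S|\le1$. Hence
$$\E[(\Delta_Sf)^2\mid\omega_S]\le4^\kappa\max_y\E\big[\,|f-f^S|\;\big|\;\omega_S=y\big].$$
Pass from $f^S$ to $f$ by restoring the coordinates in $S$ one at a time, earliest first. At each step, the expected absolute change is the left side of \eqref{eq:eta} with powers of $\hat P$ in place of the semigroup. By \eqref{eq:euler}, it is at most $\eta+o(1)$, uniformly in $S$ and $y$.

Lemma \ref{l:product} thus applies with $\beta=4^\kappa\kappa(\eta+o(1))$. Letting $n\to\infty$ gives
$$\Var_\pi F\le4R\Big(\frac1\kappa+C\,16^\kappa\ell^{-1/(12p)}\Big).$$
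Take $\kappa=\lceil\log\ell/(72p)\rceil$. Then $16^\kappa\le16\,\ell^{1/(24p)}$, and \eqref{eq:main} follows. Integrating it gives \eqref{eq:integrated}, since $0\le\pi_\lambda F\le1$. \qed

\subsection{Proof of stationary convergence}

We will use the following comparison. For $\lambda\le\lambda'$, the stationary states can be coupled so that $Q^\lambda\le Q^{\lambda'}$: drive both clusters by the same maps and give the extra arrivals to the second.

Let $F$ be a tail fraction of one of the groups, and put $m_N(\lambda)=\pi_\lambda F$. These functions are nondecreasing. By Helly's theorem, along a subsequence they converge pointwise, for all of the finitely many tail fractions. Discard the countably many loads at which one of the limits is discontinuous.

Fix a remaining load $\lambda$ and $\varepsilon>0$. By \eqref{eq:integrated}, there are $\lambda_N\in[\lambda,\lambda+\varepsilon]$ at which the variance of $F$ tends to $0$. The coupling gives
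$$\E|F(Q^\lambda)-m_N(\lambda)|\le\big(\Var_{\pi_{\lambda_N}}F\big)^{1/2}+2\big(m_N(\lambda+\varepsilon)-m_N(\lambda)\big).$$
Let $N\to\infty$ and then $\varepsilon\to0$. The entries of $x^N$ are differences of tail fractions, so this proves (a).

For (b) we use Harris' theorem \cite{Harris}. It concerns a Markov chain on a finite ordered set that preserves increasing functions and jumps only between comparable states. From any deterministic initial state, increasing functions of such a chain are nonnegatively correlated at every time. Letting time tend to infinity shows that all covariances in (b) are nonnegative. The expression in (b) is therefore the covariance of two tail fractions of the whole cluster, which tends to $0$ by (a). \qed

\section{Load balancing principles}
\label{s:lb}

We now take the setting of \cite{HM}. The groups are $K$ server types, with proportions tending to $\gamma_k>0$. Type $k$ has a fixed buffer $B^{(k)}$ and a fixed positive curve $\mu_i^{(k)}$, $1\le i\le B^{(k)}$.

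The discontinuous principles can be treated together. Fix integers
$$0=a_0^{(k)}<a_1^{(k)}<\dots<a_L^{(k)}<a_{L+1}^{(k)}=B^{(k)}+1.$$
A type $k$ server with $i$ jobs is in \emph{class} $m$ if $a_m^{(k)}\le i<a_{m+1}^{(k)}$. A \emph{priority principle} picks a uniformly random server from the lowest nonempty class. It is monotone, with cost equal to the class plus $\xi_j$. JBT has $L=1$ and $a_1^{(k)}=M_k$, and JIQ has $M_k=1$. JSQ with a common buffer $B$ has $L=B$ and $a_m^{(k)}=m$.

\subsection{Balance equations}

For $0\le m\le L$ and $\alpha\ge0$, define a profile $\nu=\nu[m,\alpha]$ as follows. Its type $k$ part has mass $\gamma_k$, is supported between $a_m^{(k)}$ and $b^{(k)}=\min(a_{m+1}^{(k)},B^{(k)})$, and satisfies
$$\mu_{i+1}^{(k)}\nu_{i+1}^{(k)}=\alpha\,\nu_i^{(k)}\qquad(a_m^{(k)}\le i<b^{(k)}).$$
Let $y$ be the mass of class $m$, and put
$$z=\sum_k\mu^{(k)}_{a_m^{(k)}}\nu^{(k)}_{a_m^{(k)}},\qquad\Lambda(m,\alpha)=z+\alpha y.$$
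We call $\nu[m,\alpha]$ a \emph{balance point} at load $\lambda$ if $\Lambda(m,\alpha)=\lambda$. These are the balance equations of \cite{HM}. The term $z$ is their \emph{upkeep}, the arrival rate spent on refilling servers that drop below class $m$.

\begin{theorem}[Identification of the limit]
\label{t:balance}
Consider a priority principle at load $\lambda>0$.
\begin{enumerate}
\item[(a)] If $x^N$ converges in probability to a deterministic $\nu$ along a subsequence, then $\nu$ is a balance point.
\item[(b)] If there is only one balance point $\nu$, then $x^N\to\nu$ in probability along the whole sequence.
\item[(c)] For nondecreasing curves there is only one balance point, unless
$$\sum_k\gamma_k\mu^{(k)}_{a_m^{(k)}}=\lambda=\sum_k\gamma_k\mu^{(k)}_{a_{m+1}^{(k)}}\quad\text{for some }m<L.$$
This exception never occurs for JIQ or JBT.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $f_i^{(k)}$ be the probability, given the state, that a job picks a type $k$ server with $i$ jobs. Stationarity of the tail fractions gives
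\begin{equation}
\label{eq:cross}
\lambda\,\E f_i^{(k)}=\mu_{i+1}^{(k)}\,\E x_{i+1}^{(k),N}\to\mu_{i+1}^{(k)}\nu_{i+1}^{(k)}\qquad(i<B^{(k)}).
\end{equation}
Let $m$ be the lowest class with positive mass $y$ under $\nu$. Along a further subsequence, the probability that $m$ is the lowest nonempty class converges to some $\rho$. Put $\alpha=\lambda\rho/y$.

For states in class $m$ we get $\lambda\E f_i^{(k)}\to\alpha\nu_i^{(k)}$. For states in higher classes $\E f_i^{(k)}\to0$, since class $m$ is nonempty with probability tending to $1$. So \eqref{eq:cross} gives $\nu=\nu[m,\alpha]$. It also shows that the sum of $\lambda\E f_i^{(k)}$ over the lower classes tends to $z$. All the $f_i^{(k)}$ sum to $1$, so $\lambda=z+\alpha y$.

(b) The definitions give
\begin{equation}
\label{eq:load}
\Lambda(m,\alpha)=\sum_{k,i}\mu_i^{(k)}\nu_i^{(k)}+\one\{m=L\}\,\alpha\sum_k\nu^{(k)}_{B^{(k)}}.
\end{equation}
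For $m<L$, we have $\nu[m,\alpha]\to\nu[m+1,0]$ as $\alpha\to\infty$. The pairs $(m,\alpha)$ in lexicographic order thus form a half-line on which $\nu$ and $\Lambda$ are continuous. Along it, each type's part of $\nu$ is stochastically increasing, and $\Lambda$ goes from $0$ to $\infty$.

By compactness, balance points at loads tending to $\lambda$ must tend to the unique balance point at $\lambda$. Take any subsequence, and a further one as in Theorem \ref{t:limit}. Choose non-exceptional loads $\lambda'<\lambda<\lambda''$ tending to $\lambda$. By (a), both $\nu(\lambda')$ and $\nu(\lambda'')$ tend to $\nu$. The coupling $Q^{\lambda'}\le Q^\lambda\le Q^{\lambda''}$ then gives $x^N\to\nu$ along this subsequence, and hence along the whole sequence.

(c) By \eqref{eq:load} and stochastic monotonicity, $\Lambda$ is nondecreasing on the half-line, and strictly increasing on the piece $m=L$. On any other piece it is a rational function of $\alpha$, so it is strictly increasing or constant. It is constant exactly when its two end values agree, and these are the sums in (c). For JIQ and JBT, the only such piece starts at $\Lambda=0$.
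\end{proof}

\subsection{System time distribution}

Assume first-in-first-out (FIFO) service, and fix $\nu=\nu[m,\alpha]$ and $s>0$. We suppress the type index and write $a=a_m^{(k)}$, $B=B^{(k)}$ and $\alpha_i=\alpha\one\{i<b^{(k)}\}$. For a job in position $l$ of a queue of length $i$, where $1\le l\le i\le B$, define $\tilde H_{l,i}$ by $\tilde H_{0,i}=1$ and
\begin{equation}
\label{eq:H}
\begin{aligned}
\tilde H_{l,i}&=\tilde H_{l,a}&&(i<a),\\
(s+\alpha_i+\mu_i)\tilde H_{l,i}&=\alpha_i\tilde H_{l,i+1}+\mu_i\tilde H_{l-1,i-1}&&(i\ge a).
\end{aligned}
\end{equation}
These are the recursions of \cite{HM}. They are solved upwards in $l$ and downwards in $i$.

\begin{theorem}[System time]
\label{t:time}
For a priority principle at load $\lambda>0$, suppose that $x^N\to\nu=\nu[m,\alpha]$ in probability along a subsequence. Along it, the Laplace transform of the stationary FIFO system time of an accepted job converges to
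$$\tilde H(s)=\frac{\sum_{k}\sum_{i\ge1}\mu_i^{(k)}\nu_i^{(k)}\tilde H^{(k)}_{i,i}}{\sum_{k}\sum_{i\ge1}\mu_i^{(k)}\nu_i^{(k)}}.$$
\end{theorem}

\begin{proof}
Fix a type and write $x_i=x_i^{(k),N}$. Let $NG_{l,i}$ be the sum of $e^{-s\cdot\mathrm{age}}$ over the jobs in position $l$ of its queues of length $i$. Then $G_{l,i}\le x_i$. For $i<B$, arrivals move this weight to $G_{l,i+1}$ at rate $J_{l,i}=\lambda f_iG_{l,i}/x_i$, read as $0$ if $x_i=0$. We first show that
\begin{equation}
\label{eq:average}
\E J_{l,i}=\alpha_i\,\E G_{l,i}+o(1)\qquad(a\le i<B).
\end{equation}
In this range $\mu_{i+1}\nu_{i+1}=\alpha_i\nu_i$. If $\nu_i=0$, both sides of \eqref{eq:average} tend to $0$, by \eqref{eq:cross}.

Otherwise let $U=\sum_{i'>i}x_{i'}$, whose drift is $\lambda f_i-\mu_{i+1}x_{i+1}$. Both $U$ and $G_{l,i}$ have bounded drift, and they make jumps of size $O(1/N)$ at rate $O(N)$. Stationarity of $G_{l,i}(U-\E U)$ therefore gives
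$$\E\big[G_{l,i}(\lambda f_i-\mu_{i+1}x_{i+1})\big]=O\big(\E|U-\E U|+1/N\big)\to0.$$
Since $|J_{l,i}-\lambda f_iG_{l,i}/\nu_i|\le\lambda|1-x_i/\nu_i|$, this proves \eqref{eq:average}.

Next, stationarity of $\sum_{l\le i}\tilde H_{l,i}G_{l,i}$ gives
\begin{align*}
\sum_{i\ge1}\mu_i\,\E G_{1,i}={}&\sum_{i\ge1}\lambda\,\E f_{i-1}\,\tilde H_{i,i}+\sum_{l\le i<B}\E J_{l,i}\,(\tilde H_{l,i+1}-\tilde H_{l,i})\\
&+\sum_{l\le i}\E G_{l,i}\,\big(\mu_i\tilde H_{l-1,i-1}-(s+\mu_i)\tilde H_{l,i}\big).
\end{align*}
In the last two sums, the terms with $i<a$ vanish in the limit, because $\tilde H_{l,i+1}=\tilde H_{l,i}$ and $\nu_i=0$. The terms with $i\ge a$ cancel up to $o(1)$, by \eqref{eq:H} and \eqref{eq:average}. The first sum tends to $\sum_i\mu_i\nu_i\tilde H_{i,i}$ by \eqref{eq:cross}.

The left side is the departure rate from this type, divided by $N$, with each job weighted by $e^{-s\cdot\text{system time}}$. Sum over the types and divide by the unweighted departure rate.
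\end{proof}

\section{Examples}
\label{s:ex}

\subsection{Join-Idle-Queue with three balance points}

Take JIQ with one server type, $B=2$, $\mu_1=1$ and $\mu_2=1/4$. The piece $m=0$ gives the balance point $(1-\lambda,\lambda,0)$ for $\lambda<1$. The piece $m=1$ gives
$$\nu=\Big(0,\frac1{1+4\alpha},\frac{4\alpha}{1+4\alpha}\Big),\qquad\Lambda=\alpha+\frac1{1+4\alpha}.$$
Here $\Lambda$ falls from $1$ to $3/4$ on $0\le\alpha\le1/4$, and rises afterwards. So there are three balance points for every $3/4<\lambda<1$.

Along a subsequence from Theorem \ref{t:limit}, the limit $\nu(\lambda)$ moves monotonically along the half-line of profiles. It can therefore lie on the falling stretch for at most one load. Hence there is a single $\lambda_c\in[3/4,1]$ such that the limit has no full servers for $\lambda<\lambda_c$, and more than half of its servers are full for $\lambda>\lambda_c$. The monotone coupling extends this convergence to every $\lambda\ne\lambda_c$. An interval of loads with several balance points thus produces one jump.

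\subsection{Optimality of the rates}
\label{ss:optimal}

Take Random assignment with $B_j=1$ and unit service rates, and let $F$ be the fraction of busy servers. Then $R=\lambda/(1+\lambda)^2$ and $\Var_\pi F=R/N$. So the order $1/N$ is optimal for nondecreasing curves. The much slower general rate is optimal too.

\begin{theorem}[The double logarithm is necessary]
\label{t:lower}
There is $c>0$ such that, for infinitely many $N$, some cluster of $N$ identical servers with buffer $B=20$ and $r=20$ has a monotone principle for which $F(q)=\sum_jq_j/(BN)$ satisfies
$$\int_0^\infty\Var_{\pi_\lambda}F\;\frac{\d\lambda}\lambda\ge\frac c{\log\log N}.$$
\end{theorem}

The construction uses a bistable group of about $\log\log N$ servers. This group keeps its phase long enough for a cascade of overflows to pass it on to the whole cluster.

\begin{proof}
Let $\mu(i)=(B-i+1)/B$. A \emph{probe} of a group picks a uniform server $j$ in it and a uniform $i\in\{1,\dots,B\}$, and succeeds if $q_j<i$. Each job carries a finite list of independent probes. It joins the server of the first successful one, and is lost if there is none. This is a monotone principle: let $c_j(q_j)$ be the position of the first successful probe at $j$ (or $\infty$), and let $c_0$ be the length of the list plus one.

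A server probed at rate $\alpha$ has birth rates $\alpha(B-i)/B$, so its stationary law is proportional to $\alpha^i$. Let $U(\alpha)$ be its mean divided by $B$. Then $U(1)=1/2$ and $U'(1)=(B+2)/12=11/6$. Hence
$$\psi(\alpha)=\tfrac34+\tfrac12\alpha U(\alpha)\quad\text{satisfies}\quad\psi(1)=1,\quad\psi'(1)=\tfrac76>1.$$

Take groups $G_0,G_1,\dots,G_D$ of sizes $n,n,2n,\dots,2^{D-1}n$, so that $N=2^Dn$. Let $u_l=\sum_{j\in G_l}q_j/(B|G_l|)$, which is the probability that a probe of $G_l$ fails. Jobs start at $G_l$ at rate $\theta b_l|G_l|$, where $\theta$ is proportional to $\lambda$ and
$$b_0=e^{-1/2},\qquad b_1=\tfrac32-e^{-1/2},\qquad b_l=\tfrac34\quad(l\ge2).$$
A job starting at $G_l$ with $l\ge1$ probes $G_l,\dots,G_D$ once each, in this order. A job starting at $G_0$ first has $d$ probes of $G_0$, where $\Prob(d>i)=1/i!$ for $i\ge0$, and then probes $G_1,\dots,G_D$ once each.

Each server of $G_0$ is thus probed at rate $\theta e^{u_0-1/2}$. Each server of $G_l$, $l\geq1$, is probed at rate $\alpha_l$, where
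\begin{equation}
\label{eq:cascade}
\alpha_1=\theta\big(\tfrac32-(1-u_0)e^{u_0-1/2}\big),\qquad\alpha_{l+1}=\tfrac34\theta+\tfrac12\alpha_lu_l.
\end{equation}
All these rates $\alpha_l$ are at most $3\theta/2$. The rate $\alpha_1$ is strictly increasing in $u_0$, and equals $\theta$ at $u_0=1/2$. From now on $1\le\theta\le1+1/n$, $n$ is large, and the process is stationary. The positive constants $c,C$ do not depend on $n$, $D$ or $\theta$.

\emph{The first group.} The group $G_0$ evolves on its own. Let $m$ be its number of jobs and $S=m-nB/2$. Detailed balance shows that its stationary law on $\{0,\dots,B\}^n$ is proportional to
$$(\theta e^{-1/2})^me^{m(m-1)/(2nB)}\;\propto\;\theta^me^{-m/(2nB)}\,e^{S^2/(2nB)}.$$
The factor $\theta^me^{-m/(2nB)}$ lies between two positive constants. So this law is within constant factors of the symmetric Curie--Weiss law with weight $e^{S^2/(2nB)}$.

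Under the uniform law, $S$ is a sum of $n$ independent centered variables of variance $B(B+2)/12>B$. So, for a small fixed $t>0$,
$$\E_{\mathrm{unif}}\,e^{S^2/(2nB)}\ge e^{-nBt^2/2}\,\E_{\mathrm{unif}}\,e^{tS}\ge e^{cn}.$$
On the strip $|u_0-1/2|\le\zeta$ the weight is at most $e^{nB\zeta^2/2}$. For a small fixed $\zeta>0$, the strip therefore has probability at most $Ce^{-cn}$, and each side of it has probability at least $c$. The jump rate of $G_0$ is at most $Cn$. By stationarity, it visits the strip during $[0,t']$ with probability at most $C(1+nt')e^{-cn}$.

\emph{The cascade.} Choose $\alpha_-<1<\alpha_+$ close enough to $1$ that $\psi(\alpha_-)<\alpha_-$ and $\psi(\alpha_+)>\alpha_+$. We also require that $\alpha_1\ge\alpha_+$ above the strip and $\alpha_1\le\alpha_-$ below it, for large $n$. Put $u_+=U(\alpha_+)-\varepsilon$ and $u_-=U(\alpha_-)+\varepsilon$. For a small fixed $\varepsilon>0$ and large $n$, we have $u_-<1/2<u_+$, and \eqref{eq:cascade} gives
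\begin{equation}
\label{eq:step}
\begin{aligned}
\alpha_l\ge\alpha_+,\ u_l\ge u_+&\ \Longrightarrow\ \alpha_{l+1}\ge\alpha_+,\\
\alpha_l\le\alpha_-,\ u_l\le u_-&\ \Longrightarrow\ \alpha_{l+1}\le\alpha_-.
\end{aligned}
\end{equation}
Choose $T$ so that a server probed at constant rate $\alpha_\pm$ has $|\E q_j(t)/B-U(\alpha_\pm)|\le\varepsilon/3$ for all $t\ge T$, from any initial state.

Condition on the paths of $G_0,\dots,G_{l-1}$ and on the initial state of $G_l$. Jobs that reach $G_l$ leave the earlier groups unchanged, so the probes of $G_l$ form an inhomogeneous Poisson process. The servers of $G_l$ are then independent.

Suppose that $\alpha_l\ge\alpha_+$ on $[(l-1)T,DT]$. By monotonicity, the conditional mean of $u_l$ is at least $u_++2\varepsilon/3$ on $[lT,DT]$. Apply Hoeffding's inequality on a time grid of small fixed mesh, and a Poisson tail bound to the number of jumps between grid points. This shows that $u_l\ge u_+$ throughout $[lT,DT]$, except with probability $CDe^{-cn}$. The same argument gives $u_l\le u_-$ when $\alpha_l\le\alpha_-$.

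By \eqref{eq:step} and induction on $l$, the following holds outside an event of probability $C(D^2+nD)e^{-cn}$. If $u_0$ starts above the strip, then $F\ge1/2+c$ at time $DT$. If it starts below the strip, then $F\le1/2-c$ at time $DT$.

Take $n=\lceil A\log D\rceil$ with a large constant $A$, and let $D\to\infty$. The exceptional probability tends to $0$, so $\Var_\pi F\ge c$ for all $1\le\theta\le1+1/n$. The integral is thus at least $c/n$, and $n\le C\log\log N$.
\end{proof}

\section{Conclusion and outlook}
\label{s:concl}

For monotone principles in the Markovian clusters studied here, stationary concentration at most loads requires neither continuous rates, nor a unique attractor, nor symmetry between servers. For priority principles, the resulting limits obey the upkeep equations and system time formulas proposed in \cite{HM}.

Several questions remain. One is whether the jump locations converge along the whole sequence for JSQ and JBT with arbitrary curves, and how to compute them. Another is whether Theorem \ref{t:main} improves to a power of $N$ for a fixed number of server types treated symmetrically; the example in Theorem \ref{t:lower} uses a growing number of groups. Finally, our results concern the true stationary distribution, which a cluster with several attractors may take very long to reach.

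\appendix

\section{The inequality for product spaces}

We prove Lemma \ref{l:product}. The first step is a form of the global hypercontractive inequality of \cite{KLLM,KLM}. Let $\mathcal T=\prod_i(\E_i+\frac12\Delta_i)$. For every function $v(\omega)$ with values in a Euclidean space,
\begin{equation}
\label{eq:hyper}
\E|\mathcal Tv|^4\le\sum_{S\subseteq\{1,\dots,n\}}\E\Big[\big(\E[\,|\Delta_Sv|^2\mid\omega_S]\big)^2\Big].
\end{equation}
For $n=1$, write $v=a+\xi$ with $a=\E v$. Expand the fourth power and use $\frac12|a||\xi|^3\le\frac12|a|^2|\xi|^2+\frac18|\xi|^4$ to get
$$\E|a+\xi/2|^4\le|a|^4+2|a|^2\,\E|\xi|^2+\tfrac3{16}\E|\xi|^4\le(\E|v|^2)^2+\E|\xi|^4.$$
For larger $n$, let $\mathcal T'$ be the product of the first $n-1$ factors of $\mathcal T$. Applying the one-variable case in $\omega_n$ gives
$$\E|\mathcal Tv|^4\le\E\big[(\E_n|\mathcal T'v|^2)^2\big]+\E|\mathcal T'\Delta_nv|^4.$$
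In the first term, view $v$ as a function of $\omega_1,\dots,\omega_{n-1}$ whose values are functions of $\omega_n$, with the $L^2$ norm. The induction hypothesis bounds this term by the terms of \eqref{eq:hyper} with $n\notin S$. In the second term, apply the induction hypothesis for each fixed $\omega_n$. This gives the terms with $n\in S$, and proves \eqref{eq:hyper}.

Now use the orthogonal Efron--Stein decomposition $f=\sum_Uf_U$, where $f_U=\Delta_U\prod_{i\notin U}\E_if$. Put $f_d=\sum_{|U|=d}f_U$, $W_d=\E f_d^2$ and $I=\sum_i\E|\Delta_if|$. Since $|\Delta_if|\le1$,
\begin{equation}
\label{eq:high}
\sum_dd\,W_d=\sum_i\E(\Delta_if)^2\le I.
\end{equation}

Fix $1\le d\le\kappa$ and let $A_S=\E[(\Delta_Sf_d)^2\mid\omega_S]$. Then $A_S=0$ for $|S|>d$, and $\sum_S\E A_S=2^dW_d$. For fixed $\omega_S$, the function $\Delta_Sf_d$ is the degree $d-|S|$ part of $\Delta_Sf$ in the remaining variables. Hence $A_S\le\beta$ for nonempty $S$.

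Apply \eqref{eq:hyper} to $v=\Delta_if_d$, for which $\mathcal Tv=2^{-d}v$. By Jensen's inequality, the term of a set $S$ not containing $i$ is at most the term of $S\cup\{i\}$. Therefore
$$\sum_i\E(\Delta_if_d)^4\le2\cdot16^d\sum_i\sum_{S\ni i}\E A_S^2\le64^d\beta\,d\,W_d.$$
H\"older's inequality and $|\Delta_if|\le1$ now give
$$d\,W_d=\sum_i\E[\Delta_if\cdot\Delta_if_d]\le I^{3/4}\big(64^d\beta\,d\,W_d\big)^{1/4},$$
so $d\,W_d\le4^d\beta^{1/3}I$. Thus $\sum_{1\le d\le\kappa}W_d\le2\cdot4^\kappa\beta^{1/3}I$, while \eqref{eq:high} gives $\sum_{d>\kappa}W_d\le I/\kappa$. Since $\Var f=\sum_{d\ge1}W_d$, the lemma follows. \qed

\end{document}
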